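# SCENARIO REDUCTION WITH EXACT MOMENTS: ONE EXTRA ATOM PER CONSTRAINT PRESERVES EVERY POWER RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $v(x,y)$ be a bounded cost function. Suppose that, for every $k$, each finitely supported distribution of $y$ can be reduced to $k$ of its atoms so that no expected cost changes by more than $Ak^{-\beta}$, where $\beta>0$. We prove that it can then be reduced to $l+k$ of its atoms, with error at most $C(\beta)Ak^{-\beta}$, while any $l$ given moments are kept exactly. The constant depends only on $\beta$. In particular, minimax problems with $l$ moment constraints, continuous data on compact sets and convex Lipschitz costs have $\varepsilon$-least favorable distributions with $l+O(\varepsilon^{-2})$ atoms in every Euclidean dimension. This order is best possible.

## 1. INTRODUCTION

When only moments of the random parameters $y\in Y$ are known, a decision $x\in X$ may be chosen to minimize

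$$T(x)=\max_{H\in K}\int v(x,y)\,\mathrm dH(y). \tag{1}$$

Here $K$ consists of the distributions on $Y$ for which the vector of moments

$$Q^i(H)=\int q^i(y)\,\mathrm dH(y),\quad i=\overline{1,l}, \tag{2}$$

belongs to a given closed convex set.

The generalized linear programming methods of Ermoliev, Gaivoronski and Nedeva [1] use the fact that, for fixed $x$, distributions with $l+1$ atoms suffice in (1). These atoms change with $x$. We ask how many atoms are needed if a single distribution, still in $K$, is to represent $H$ at all decisions simultaneously.

Measure the error by

$$\rho(H,H')=\sup_{x\in X}\Big|\int v(x,y)\,\mathrm d(H-H')(y)\Big| , \tag{3}$$

and for $k\ge1$, $l\ge0$ put

$$e_k(l)=\sup_{q^1,\dots,q^l}\ \sup_H\ \min_{H'}\ \rho(H,H'). \tag{4}$$

In (4), $H$ has finite support, $H'$ is concentrated on at most $l+k$ atoms of $H$, and $Q^i(H')=Q^i(H)$ for all $i$. Thus $e_k=e_k(0)$ is the error of ordinary scenario reduction [2], while (4) also demands moment matching [3]. The use of atoms of $H$ is the appropriate benchmark, since the single moment function $\operatorname{dist}(y,\operatorname{supp}H)$ already enforces it.

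Our main result is that, for every bounded $v$ and every $\beta>0$,

$$\sup_{l\ge0}\ \sup_{k\ge1}\ k^\beta e_k(l)\ \le\ C(\beta)\,\sup_{k\ge1}\ k^\beta e_k . \tag{5}$$

No relation between $v$ and the $q^i$ is assumed, and $k$ may be arbitrarily small compared with $l$. For infinite $Y$ we also have $e_k(l)\ge e_k$, so (5) is sharp up to the constant.

Bounds for $e_k$ come from Maurey's sampling argument [4] and from discrepancy theory [5]. There are two established ways of adding exact equations.

The first is to round within a subspace [6,7]. The guarantees of these methods require the equations to number at most a fixed fraction of the remaining atoms, which leads to a term $(1+\delta)l$ in place of $l$, with constants depending on $\delta$.

The second is to append further moments and apply Carathéodory's theorem, as in kernel quadrature [8]. For means of unit vectors in Euclidean space, the estimate of Carl and Pajor [9] then gives $l+k$ atoms with error of order $\sqrt{\log(1+N/k)/k}$, where $N>l$ is the original number of atoms. Inequality (5) removes the logarithm in this case. It also applies to all other norms, and to rates faster than sampling.

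Exact linear constraints have also been incorporated in spectral sparsification [10,11]. Those results concern the relative approximation of positive semidefinite matrices of a given order.

Section 2 restates the problem in terms of faces of polytopes. Section 3 proves a volume estimate for arbitrary subspaces, which is what removes the dependence on $l$. Section 4 gives a reduction algorithm and proves (5), and Section 5 returns to problem (1). The idea of projecting a random point is taken from Rothvoss [6], and that of controlling such a step by volumes on coordinate subspaces from Dadush, Nikolov, Talwar and Tomczak-Jaegermann [12].

## 2. GEOMETRIC FORM OF THE PROBLEM

Until Section 5, $X$ and $Y$ are arbitrary nonempty sets and $v$ is bounded. Fix the atoms $y^1,\dots,y^N$ of $H$, let $p^0$ be the vector of their probabilities, and define the seminorm

$$\|a\|_v=\sup_{x\in X}\Big|\sum_{j=1}^N a_jv(x,y^j)\Big|,\quad a\in R^N .$$

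The distributions on these atoms with the same moments as $H$ form the polytope

$$P=\Big\{p\ge0:\ \sum_jp_j=1,\ \ \sum_jq^i(y^j)p_j=Q^i(H),\ i=\overline{1,l}\Big\}. \tag{6}$$

If $p\in P$ has $r$ positive components, the smallest face containing $p$ has dimension at least $r-l-1$. Points of a face of dimension less than $k$ therefore have at most $l+k$ atoms. We shall look for such a face close to $p^0$.

The distance will be estimated through the numbers

$$s_j=\sup_{y^1,\dots,y^j\in Y}\ \min_{\|a\|_1=1}\ \sup_{x\in X}\Big|\sum_{i=1}^ja_iv(x,y^i)\Big|,\quad j=1,2,\dots, \tag{7}$$

where points may be repeated. These numbers are nonincreasing and do not involve the $q^i$. We exclude the trivial case $s_1=0$ and put

$$\sigma_d=\sup_{j\ge1}\big(2^{-d}s_1s_2\cdots s_j\big)^{1/j},\quad d=1,2,\dots$$

The $\sigma_d$ are positive and nonincreasing. Since $s_1\cdots s_j\le 2^d\sigma_d^{\,j}$ for every $j$, and the $s_j$ are nonincreasing,

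$$\prod_{j\ge1}\max\{1,s_j/\sigma_d\}\le2^d . \tag{8}$$

## 3. VOLUME RELATIONS

For $Z\subset R^N$ and $S\subset\{1,\dots,N\}$, let $Z_S$ be the projection of $Z$ on $R^S$. We write $|A|$ for the volume of a set in the space in which it is being considered. A nonempty set in a zero-dimensional space has volume 1.

The first lemma is a continuous version of the counting of cubes in coordinate projections used by Rudelson and Vershynin [13].

**Lemma 1.** *Assume that*

1. *$Z=-Z$ is a convex compact set in $R^N$ with support function $h$.*
2. *$c_1\ge c_2\ge\dots>0$, and every set of $j\ge1$ coordinates supports a vector $a$ with $\|a\|_1=1$ and $h(a)\le c_j$.*

*Then for every set $S$ of $d$ coordinates*

$$|Z_S|\le8^d\prod_{j=1}^dc_{\lceil j/2\rceil}.$$

**Proof.** We use induction on $d$, the case $d=0$ being trivial. Fix $t>0$. For a convex compact set $A$ and a coordinate $i$, let $A'$ consist of the points of $A$ that remain in $A$ when their $i$-th coordinate is increased by $t$. Let $A''$ be the projection of $A$ that deletes this coordinate. Lines parallel to the $i$-th axis meet $A$ in intervals, so

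$$|A|\le|A'|+t|A''| .$$

Start from $Z_S$ and apply this inequality to each coordinate in turn. We obtain

$$|Z_S|\le\sum_{J\subset S}t^{d-\#J}|A^J| ,$$

where $A^J\subset R^J$ results from using the first operation for $i\in J$ and the second for $i\notin J$. By construction $A^J+[0,t]^J\subset Z_J$.

If $J$ and $A^J$ are nonempty, symmetry and convexity give $[-t/2,t/2]^J\subset Z_J$. Assumption 2 then implies $t\le2c_{\#J}$. For $t>2c_{\lceil d/2\rceil}$, therefore, only terms with $\#J<d/2$ remain. Letting $t$ decrease to this value, we get

$$|Z_S|\le\sum_{\#J<d/2}\big(2c_{\lceil d/2\rceil}\big)^{d-\#J}|Z_J| .$$

By induction and monotonicity of the $c_j$, each term is at most

$$2^d4^{\#J}\prod_{j\le d}c_{\lceil j/2\rceil}\le4^d\prod_{j\le d}c_{\lceil j/2\rceil}.$$

There are at most $2^d$ terms. ∎

We next pass from coordinate projections to arbitrary ones. Inequalities of this Pythagorean kind go back to Firey [14]. We give a proof for all codimensions.

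**Lemma 2.** *If $Z\subset R^N$ is convex and compact, and the $N\times d$ matrix $U$ has orthonormal columns, then*

$$|U^{\mathsf T}Z|^2\le\sum_{\#S=d}|Z_S|^2 .$$

**Proof**

1\. For a matrix $U$ with arbitrary columns $u^1,\dots,u^d$, put $F(u^1,\dots,u^d)=|U^{\mathsf T}Z|$. This function is continuous, and it is multiplied by $|\det G|$ when $U$ is replaced by $UG$.

By Fubini's theorem, $F$ is the integral over $\tau\in R^{d-1}$ of the oscillation of $\langle u^1,\cdot\rangle$ on the set

$$\{z\in Z:\langle u^i,z\rangle=\tau_i,\ i=\overline{2,d}\},$$

where empty sets contribute zero. Hence $F$ is a seminorm in $u^1$.

2\. For a set $I$ of at least $d$ coordinates, let $\mu(I)$ be the maximum of $F$ over orthonormal systems in $R^I$. If $\#I=d$, then $\mu(I)=|Z_I|$. If $\#I>d$, take a maximizing matrix and let $\lambda_i$ be the squared length of its $i$-th row, so that $\sum_{i\in I}\lambda_i=d$. We claim that

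$$\mu(I\setminus i)^2\ge(1-\lambda_i)\,\mu(I)^2,\quad i\in I. \tag{9}$$

We may assume that $\lambda_i<1$. After an orthogonal transformation of the columns, $u^2,\dots,u^d$ have zero $i$-th coordinate and $(u^1_i)^2=\lambda_i$.

Consider the seminorm $f(u)=F(u,u^2,\dots,u^d)$ on $R^I$. Removing the components of $u$ along $u^2,\dots,u^d$ does not change $f(u)$. Hence $f(u)\le\mu(I)\|u\|_2$, with equality at $u^1$. A linear functional supporting $f$ at $u^1$ has norm at most $\mu(I)$ and takes the value $\mu(I)$ at $u^1$. It therefore equals $\mu(I)\langle u^1,\cdot\rangle$, and so

$$f(u)\ge\mu(I)\langle u^1,u\rangle .$$

Take for $u$ the unit vector obtained from $u^1$ by setting its $i$-th coordinate to zero and normalizing. It is orthogonal to $u^2,\dots,u^d$, and $\langle u^1,u\rangle=\sqrt{1-\lambda_i}$. This proves (9).

3\. Summing (9) and using induction on $\#I$, we obtain

$$(\#I-d)\,\mu(I)^2\le\sum_{i\in I}\mu(I\setminus i)^2\le(\#I-d)\sum_{S\subset I,\ \#S=d}|Z_S|^2 .$$

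The case $I=\{1,\dots,N\}$ gives the lemma. ∎

We shall use the Bourgain–Milman inequality in the form proved by Kuperberg [15]: a convex body $A=-A$ in $R^d$ and its polar $A^\circ$ satisfy

$$|A|\,|A^\circ|\ge\pi^d/d!\,. \tag{10}$$

**Lemma 3.** *Let $L$ be any subspace of $R^N$ of dimension $d\ge1$, and let*

$$B=\{a\in L:\|a\|_1\le1\},\qquad B'=\{a\in L:\|a\|_1+\|a\|_v/\sigma_d\le1\}.$$

*Then $|B|\le256^d\,|B'|$.*

**Proof**

1\. Discard the coordinates that vanish identically on $L$. Let $Z$ be the convex body with support function $\|a\|_1+\|a\|_v/\sigma_d$. Lemma 1 applies with

$$c_j=1+s_j/\sigma_d\le2\max\{1,s_j/\sigma_d\}.$$

Each $c_j$ occurs at most twice in the product in that lemma, so (8) gives

$$|Z_S|\le8^d\,2^d\,4^d=64^d\quad\text{for }\#S=d. \tag{11}$$

2\. We now choose a Euclidean structure on $L$. This step is a form of the known volume ratio bound for subspaces of $L_1$ (see [16]).

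Let $a$ be uniformly distributed in $B$ and put $w_j=E|a_j|$. Then $w_j>0$ and $\sum_jw_j\le1$. The function $G(t)=\Pr\{|a_j|>t\}=2\Pr\{a_j>t\}$, $t\ge0$, is logarithmically concave by the Brunn–Minkowski inequality, and $G(0)=1$. Therefore $G(t+t')\le G(t)G(t')$, and

$$Ea_j^2=2\int_0^\infty\!\!\int_0^\infty G(t+t')\,\mathrm dt\,\mathrm dt'\le2w_j^2 .$$

Let $W=\operatorname{diag}(w_j)$, and choose a basis matrix $U$ of $L$ with $U^{\mathsf T}W^{-1}U=I$. We compute volumes in the coordinates $\tau$ given by $a=U\tau$. Since

$$E\|\tau\|_2^2=\sum_jEa_j^2/w_j\le2,$$

at least half of $B$ lies in the Euclidean ball of radius 2. The unit ball has volume at most $(2\pi)^{d/2}/\sqrt{d!}$, so

$$|B|\le4^d(2\pi)^{d/2}/\sqrt{d!}\,. \tag{12}$$

3\. Apply Lemma 2 to the matrix $W^{-1/2}U$ and the body $W^{1/2}Z$. By (11),

$$|U^{\mathsf T}Z|^2\le\sum_{\#S=d}|Z_S|^2\prod_{j\in S}w_j\le64^{2d}/d!\,.$$

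In the coordinates $\tau$, the set $B'$ is the polar of $U^{\mathsf T}Z$. Thus (10) yields

$$|B'|\ge(\pi/64)^d/\sqrt{d!}\,.$$

Comparison with (12) proves the lemma, because $\sqrt{2\pi}<\pi$. ∎

## 4. REDUCTION ALGORITHM

The next lemma converts a volume estimate into a step to a face of lower dimension. Its proof uses the decomposition that underlies Steiner's formula.

**Lemma 4.** *Assume that*

1. *$P$ is a polytope in $R^d$, $d\ge1$, and $p\in P$.*
2. *$D$ is the unit ball of a strictly convex norm, and $|P+D|\le\Lambda^d|D|$ with $\Lambda\ge1$.*

*Let $t=4\Lambda^2$, let $z$ be uniformly distributed in $p+tD$, and let $\hat z$ be the point of $P$ nearest to $z$ in this norm. Then $\hat z\in p+2tD$. With probability at least $1-2^{-d}$, the point $\hat z$ lies in a face of dimension at most $d/2$.*

**Proof.** The nearest point is unique by strict convexity. The first assertion follows from $\|z-\hat z\|\le\|z-p\|\le t$.

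Let $\Phi$ be a face of dimension $j$, and let $L_\Phi$ be the subspace parallel to it. The cone $C_\Phi$ of feasible directions for $P$ is the same at all points $p'$ of the relative interior $\operatorname{ri}\Phi$. By convexity, such a point is nearest to $p'+b$ if and only if $b$ belongs to the closed cone

$$N_\Phi=\{b:\|b-c\|\ge\|b\|\ \text{ for all }c\in C_\Phi\}.$$

Hence, for each $r>0$, the sets

$$A_\Phi(r)=\operatorname{ri}\Phi+r(N_\Phi\cap D)$$

partition $P+rD$.

Since $L_\Phi\subset C_\Phi$, each $b\in N_\Phi$ is the unique element of least norm in $b+L_\Phi$. Every coset of $L_\Phi$ that meets $A_\Phi(r)$ therefore meets it in exactly one translate of $\operatorname{ri}\Phi$. Fubini's theorem gives

$$|A_\Phi(r)|=r^{d-j}|A_\Phi(1)| .$$

It follows that

$$\sum_{\dim\Phi>d/2}|A_\Phi(t)|\le t^{d/2}|P+D|\le t^{d/2}\Lambda^d|D|=2^{-d}|tD| .$$

Every $z\in p+tD$ for which the second assertion fails belongs to one of the sets on the left. ∎

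**Description of the Algorithm**

Fix an integer $k\ge1$, a polytope $P$ of probability vectors on $y^1,\dots,y^N$, and a point $p^0\in P$. Put $t=4\cdot1536^2$. Given $p^r$, proceed as follows.

1. Let $\Phi_r$ be the smallest face of $P$ containing $p^r$, and let $d_r$ be its dimension. If $d_r<k$, stop.

2. On the subspace parallel to $\Phi_r$, take the norm
$$\|a\|_1+\|a\|_2+\|a\|_v/\sigma_{d_r} \tag{13}$$
with unit ball $D_r$. Draw $z$ uniformly from $p^r+tD_r$, and find the point $\hat z$ of $\Phi_r$ nearest to $z$ in this norm.

3. If $\hat z$ lies in a face of dimension at most $d_r/2$, accept it as $p^{r+1}$. Otherwise repeat the draw.

**Theorem 1.** *Let $v$ be bounded. Then:*

1. *Each draw is accepted with probability at least $1/2$, and the algorithm stops after at most $1+\log_2N$ accepted draws.*

2. *The final point $p$ lies in a face of $P$ of dimension less than $k$, and*
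$$\|p-p^0\|_v\le2^{25}\sum_{i=0}^\infty\sigma_{2^ik}. \tag{14}$$

3. *For every $l\ge0$, the error $e_k(l)$ is at most the right-hand side of (14).*

**Proof.** The Euclidean term makes the norm (13) strictly convex. Let $d=d_r$, and let $B,B'$ be the sets of Lemma 3 for the subspace parallel to $\Phi_r$. We have

$$\tfrac12B'\subset D_r\subset B,\qquad\Phi_r-p^r\subset2B ,$$

the last inclusion holding because $\Phi_r$ consists of probability vectors. Consequently

$$|\Phi_r+D_r|\le3^d|B|\le768^d|B'|\le1536^d|D_r| .$$

Lemma 4 now gives the acceptance probability, as well as

$$\|p^{r+1}-p^r\|_v\le2t\,\sigma_{d_r}\le2^{25}\sigma_{d_r}.$$

Read backwards, the dimensions at which steps are taken are at least $k,2k,4k,\dots$, and all are less than $N$. This bounds the number of steps. Since $\sigma_d$ is nonincreasing, summation gives (14). Part 3 follows by taking the polytope (6). ∎

Parts 1 and 2 hold for any polytope of distributions, however many inequalities define it. We now deduce (5), in a form that also permits logarithmic factors.

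**Theorem 2.** *Assume that*

1. *$v$ is bounded.*
2. *$\varphi(j)$, $j\ge1$, is a positive sequence such that $j^\alpha\varphi(j)$ is nonincreasing and $j^\beta\varphi(j)$ is nondecreasing, where $0<\alpha\le\beta$.*

*Then:*

1. *If $e_j\le\varphi(j)$ for all $j$, or if $s_j\le\varphi(j)$ for all $j$, we have*
$$e_k(l)\le C(\alpha,\beta)\,\varphi(k)\quad\text{for all }k\ge1,\ l\ge0 .$$

2. *Conversely, $s_{2k}\le e_k$. If $Y$ is infinite, then also $e_k\le e_k(l)$ for all $l$.*

**Proof**

1\. We begin with part 2. Take $2k$ points. If two coincide, the minimum in (7) is zero. Otherwise let $p$ be uniform on these points, and choose $p'$ on at most $k$ of them with $\|p-p'\|_v\le e_k$. Since $\|p-p'\|_1\ge1$, normalizing $p-p'$ shows that $s_{2k}\le e_k$.

Now let $Y$ be infinite, $l\ge1$, and let $H_0$ have finite support. Let $H_1$ be uniform on $l$ other points, take their indicators as the $q^i$, and put $H=(1-\eta)H_0+\eta H_1$ with $0<\eta<1$. Every $H'$ admissible in (4) equals $(1-\eta)H_0'+\eta H_1$, where $H_0'$ uses at most $k$ atoms of $H_0$. Its error is $(1-\eta)\rho(H_0,H_0')$. Letting $\eta\to0$ gives $e_k(l)\ge e_k$.

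2\. Suppose that $s_j\le\varphi(j)$ for all $j$. Fix $d$ and put

$$\varepsilon=(1+2\beta)^\beta\varphi(d),\qquad\xi=d/(1+2\beta).$$

Then $s_j/\varepsilon\le(\xi/j)^\beta$ for $j\le d$, and $s_j/\varepsilon\le1$ for $j>d$. Hence for every $j$

$$s_1\cdots s_j/\varepsilon^j\le\max_{i\le d}\,(\xi^i/i!)^\beta\le\exp(\beta\xi)\le2^d ,$$

which means that $\sigma_d\le\varepsilon$. Since $\varphi(2^ik)\le2^{-i\alpha}\varphi(k)$, Theorem 1 gives

$$e_k(l)\le\frac{2^{25}(1+2\beta)^\beta}{1-2^{-\alpha}}\,\varphi(k).$$

3\. Suppose that $e_j\le\varphi(j)$ for all $j$. Fix $y^0\in Y$ and replace $v(x,y)$ by $v(x,y)-v(x,y^0)$. This does not affect (3) or (4). Reducing the uniform distribution on $\{y^0,y\}$ to one atom shows that now $s_1\le2e_1$. For $j\ge2$, step 1 gives

$$s_j\le e_{\lfloor j/2\rfloor}\le3^\beta\varphi(j).$$

Step 2 therefore applies with $2\cdot3^\beta\varphi$ in place of $\varphi$. ∎

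**Remark 1.** One more atom makes the reduction unbiased. Let $\Omega$ be the compact set of points of (6) that have at most $l+k+1$ atoms and satisfy (14). Any linear function of $p$ may be used as an additional moment in Theorem 1, so no linear function strictly separates $p^0$ from $\Omega$. Hence $p^0$ is a convex combination of points of $\Omega$.

**Remark 2.** We have not tried to make the constants small. For errors that decay more slowly than every power, or faster than every power, (14) remains valid but need not reproduce the rate of $e_k$. We do not settle those cases.

**Example 1.** Let $X$ consist of $n$ decisions and let $|v|\le1$. By Spencer's theorem [17], any $j$ vectors in $[-1,1]^n$ have a signed sum of maximum norm at most $C\sqrt{j\ln(3+n/j)}$. Dividing by $j$ bounds $s_j$, and Theorem 2 with $\alpha=1/2$, $\beta=1$ gives

$$e_k(l)\le C'\sqrt{\ln(3+n/k)/k}\,.$$

**Example 2.** Let $v(x,\cdot)$ run over the indicators of half-spaces in $R^m$, $m\ge2$, as in linear chance constraints. Any $j$ points can be given signs whose sum over every half-space is at most $C_mj^{1/2-1/(2m)}$ in absolute value [18]. Therefore

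$$e_k(l)\le C'_m\,k^{-1/2-1/(2m)},$$

which is faster than the sampling rate, uniformly in $l$.

## 5. LEAST FAVORABLE DISTRIBUTIONS

Let $T^*=\min_{x\in X}T(x)$. Call $H\in K$ *$\varepsilon$-least favorable* if

$$\min_{x\in X}\int v(x,y)\,\mathrm dH(y)\ge T^*-\varepsilon .$$

Such a distribution certifies a lower bound for (1), and it is for this purpose that exact membership of $K$ is needed. Replacing $Y$ by its support lowers the optimal value by at most $\varepsilon$.

We use Richter's theorem [19]: the expectations of finitely many integrable functions can be reproduced exactly by a finitely supported distribution.

**Theorem 3.** *Assume that*

1. *$X\subset R^n$ is convex and compact, with Euclidean diameter at most $\Delta>0$.*
2. *$Y\subset R^m$ is compact, $v$ and the $q^i$ are continuous, and $K$ is nonempty.*
3. *Each $v(\cdot,y)$ is convex and has Euclidean Lipschitz constant at most $M>0$.*

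*Then:*

1. *For every $k\ge1$ there is a $CM\Delta/\sqrt k$-least favorable distribution with at most $l+k+1$ atoms, where $C$ is an absolute constant.*
2. *For all $k,l\ge1$ there is a problem satisfying the assumptions in which no distribution with at most $l+k+1$ atoms is $\varepsilon$-least favorable for $\varepsilon<M\Delta/(8\sqrt{k+1})$.*

**Proof**

1\. The set $K$ is convex and weakly compact, so the minimax theorem gives a $0$-least favorable distribution. Apply Richter's theorem to it, with the functions $q^i$ and the functions $v(x,\cdot)$ for $x$ in a finite $\Delta/\sqrt k$-net of $X$. We obtain an $M\Delta/\sqrt k$-least favorable distribution $H$ with finitely many atoms $y^j$ and probabilities $p_j$.

Let $\bar x$ minimize $\sum_jp_jv(x,y^j)$ on $X$. Extend each $v(\cdot,y^j)$ to a convex function on $R^n$ with Lipschitz constant $M$. The optimality condition gives subgradients $g^j$ of these functions at $\bar x$ such that

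$$\|g^j\|_2\le M,\qquad\Big\langle\sum_jp_jg^j,\,x-\bar x\Big\rangle\ge0\quad\text{for }x\in X .$$

On the atoms of $H$, consider the auxiliary cost $\langle\theta,g^j\rangle$, where $\|\theta\|_2\le1$. Random signs show that its numbers (7) satisfy $s_j\le M/\sqrt j$. Apply Theorem 2 to this cost and the $l+1$ moment functions $q^1,\dots,q^l$, $v(\bar x,\cdot)$. It gives a distribution $p'$ in $K$ with at most $l+k+1$ atoms, the same expected cost at $\bar x$, and

$$\Big\|\sum_j(p'_j-p_j)g^j\Big\|_2\le C_1M/\sqrt k ,$$

where $C_1$ is absolute. For every $x\in X$ we then have

$$\sum_jp'_jv(x,y^j)\ge\sum_jp_jv(\bar x,y^j)+\Big\langle\sum_jp'_jg^j,\,x-\bar x\Big\rangle\ge T^*-(1+C_1)M\Delta/\sqrt k .$$

This proves part 1.

2\. By scaling, we may take $M=1$ and $\Delta=2$. Put $r=k+1$ and let $X$ be the unit ball of $R^{4r}$. Let $Y$ consist of $4r$ points $y^j$ with $v(x,y^j)=x_j$, together with $l$ special points at which $v=-1$. The $l$ constraints require each special point to have probability at least $1/(2l)$.

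Suppose that $H\in K$ gives total mass $\mu\ge1/2$ to the special points and has weights $p$ on the others. Then

$$\min_{x\in X}\int v(x,y)\,\mathrm dH(y)=-\mu-\|p\|_2 .$$

Taking $\mu=1/2$ and equal weights shows that $T^*\ge-1/2-1/(4\sqrt r)$. If $H$ has at most $l+r$ atoms, then $p$ has at most $r$ nonzero components, and

$$-\mu-\|p\|_2\le-\mu-\frac{1-\mu}{\sqrt r}\le-\frac12-\frac1{2\sqrt r}\,.$$

The gap is at least $1/(4\sqrt r)$, which proves part 2. ∎

**Example 3.** Consider an optimal transport ball around an empirical distribution with $N$ points, with compact $Y$ and a continuous transport cost. Its transport plans are distributions on $\{1,\dots,N\}\times Y$ subject to $N-1$ marginal equations and one cost inequality, so $l=N$. An exactly least favorable distribution for such a ball may need $N+n+1$ atoms [20]. Under the assumptions of Theorem 3, accuracy $\varepsilon$ is attained with $N+1+\lceil(CM\Delta/\varepsilon)^2\rceil$ atoms, whatever the number $n$ of decision variables.

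## REFERENCES

1. Yu. Ermoliev, A. Gaivoronski and C. Nedeva, "Stochastic optimization problems with incomplete information on distribution functions", WP-83-113, IIASA, Laxenburg (1983).
2. J. Dupačová, N. Gröwe-Kuska and W. Römisch, "Scenario reduction in stochastic programming", *Math. Programming* 95 (2003).
3. K. Høyland and S.W. Wallace, "Generating scenario trees for multistage decision problems", *Management Science* 47 (2001).
4. G. Pisier, "Remarques sur un résultat non publié de B. Maurey", *Séminaire d'Analyse Fonctionnelle*, École Polytechnique (1980–81).
5. V. Reis and T. Rothvoss, "Approximate Carathéodory bounds via discrepancy theory", preprint (2022).
6. T. Rothvoss, "Constructive discrepancy minimization for convex sets", *SIAM J. Computing* 46 (2017).
7. N. Bansal, "On a generalization of iterated and randomized rounding", *Proc. STOC* (2019).
8. S. Hayakawa, H. Oberhauser and T. Lyons, "Positively weighted kernel quadrature via subsampling", *Proc. NeurIPS* (2022).
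9. B. Carl and A. Pajor, "Gelfand numbers of operators with values in a Hilbert space", *Invent. Math.* 94 (1988).
10. L.C. Lau, R. Wang and H. Zhou, "Spectral sparsification by deterministic discrepancy walk", *Proc. SOSA* (2025).
11. O. Friedland, "Variational sparsification, functional Helly theorems, and distance to the cube", arXiv:2610.36917 (2026).
12. D. Dadush, A. Nikolov, K. Talwar and N. Tomczak-Jaegermann, "Balancing vectors in any norm", *Proc. FOCS* (2018).
13. M. Rudelson and R. Vershynin, "Combinatorics of random processes and sections of convex bodies", *Ann. of Math.* 164 (2006).
14. W.J. Firey, "Pythagorean inequalities for convex bodies", *Math. Scand.* 8 (1960).
15. G. Kuperberg, "From the Mahler conjecture to Gauss linking integrals", *Geom. Funct. Anal.* 18 (2008).
16. K. Ball, "Volume ratios and a reverse isoperimetric inequality", *J. London Math. Soc.* 44 (1991).
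17. J. Spencer, "Six standard deviations suffice", *Trans. Amer. Math. Soc.* 289 (1985).
18. J. Matoušek, "Tight upper bounds for the discrepancy of half-spaces", *Discrete Comput. Geom.* 13 (1995).
19. H. Richter, "Parameterfreie Abschätzung und Realisierung von Erwartungswerten", *Blätter der Deutschen Gesellschaft für Versicherungsmathematik* 3 (1957).
20. G. Chen, S. Fattahi and S. Shafiee, "Oracle-based distributionally robust optimization under optimal transport ambiguity sets", arXiv:2608.03075 (2026).
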